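# A Short Convergence Proof for Over-Parameterized Score Matching on a Single Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xu, Zhou, Fazel and Du (2026) analyzed gradient descent on the score matching loss when an $n$-component Gaussian mixture is fitted to one Gaussian. Their main theorem says that, from a distant initialization, one mean converges to the ground truth, the others escape to infinity, and the loss after $\tau$ iterations decays like $1/\tau$. We give a short, self-contained proof of this theorem and of its companion lower bound, with a weaker requirement on the initial distance. The original proof estimates the outward force on each escaping mean. We instead dilate all means at once. One integration by parts then leads to the inequality $\|\nabla\mathcal L\|\gtrsim\mathcal L$, and the descent lemma gives the rate. We also correct the range of step sizes, originally stated as $\eta<1$. If $M_0$ is the initial distance, the theorem holds for $\eta\le 1-20\sqrt{\log M_0}/M_0$, and it can fail when $1-\eta$ is a small multiple of $1/M_0$.

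## 1 Introduction

Score matching (Hyvärinen, 2005) is the objective used to train diffusion models, and Gaussian mixtures are among the few models for which its optimization can be analyzed (Shah et al., 2023). Zhang et al. (2026) studied a student with $n\ge2$ means and a teacher with one. They found that, when training starts far from the teacher, the loss tends to zero although all but one of the means diverge.

This result, their Theorem 3.5, is the subject of the present paper. Its proof takes the fifteen lemmas and corollaries of their Appendix C, together with a further trajectory analysis in their Appendix D.3. We know of no other proof. This leads us to ask:

> *Can the $1/\tau$ rate be obtained without following each escaping mean?*

It can. The contributions are these.

- We prove the convergence theorem from four elementary lemmas (Theorem 2). The hypothesis $M_0\ge10^9\sqrt d\,n^{10}$ is relaxed to $M_0\ge10^9\max\{n,\sqrt d\}$.
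- The same lemmas give the lower bound on the rate in a few lines (Theorem 4).
- We show that the printed condition $\eta<1$ is slightly too generous (Theorem 8). Under the original hypothesis on $M_0$, our proof covers every $\eta\le1-2\cdot10^{-10}$. The width of the interval we exclude is optimal up to a factor $O(\sqrt{\log M_0})$.

### 1.1 Related Works

**Score Matching for Gaussian Mixtures.** The convergence theorem and the lower bound are due to Zhang et al. (2026). We keep their division of training into two stages. We also keep their route to the lower bound, which plays the slow escape of the far means against a lower bound on the loss. Tyurin (2026) proves global convergence for the reverse Fisher divergence, a different objective under which all means converge.

**Łojasiewicz Inequalities.** Deriving a rate from smoothness and a lower bound on the gradient is classical (Polyak, 1963). Xu et al. (2024) obtain such a bound for over-parameterized gradient EM by pairing the gradient with the parameter vector; see Wang et al. (2026) for later developments. Zhang et al. use that pairing in their large-noise analysis, and Tyurin uses it as well. In those arguments it is positive and expresses contraction. Here it is negative and expresses escape.

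**Minimizers at Infinity.** Mei et al. (2020) derive a $1/\tau$ rate for softmax policy gradient from a Łojasiewicz inequality with the same exponent as ours. Lyu and Li (2020) use Euler's identity to control the radial derivative of exponential-type losses of homogeneous networks. Our loss has a different form, but its logits are jointly homogeneous in the data and the parameters, which is enough.

### 1.2 Key Challenges

**Interacting far means.** Escaping means can be close to one another and compete for the same samples. To show that the nearest one moves outward, Zhang et al. split its gradient into three terms and bound them over many regions of sample space. In the derivative along a common dilation, this competition appears only through factors $w_i\log w_i$ of the softmax weights. Cauchy–Schwarz bounds them whatever the directions of the far means.

**Cubic terms.** The gradient contains cubic terms that are large individually and nearly cancel. We avoid expanding them by first rewriting the loss so that it is linear in the weights.

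### 1.3 Preliminaries

**Our Setting.** The teacher is $\mathcal N(\mu^*,I_d)$, and the student is the uniform mixture of $\mathcal N(\mu_i,I_d)$, $1\le i\le n$, with $n\ge2$. A fixed noise level of the diffusion only rescales the means, so we omit it. The loss is invariant under a common translation, so we take $\mu^*=0$. Put

$$\ell_i=\langle x,\mu_i\rangle-\tfrac12\|\mu_i\|^2,\qquad w_i=\frac{e^{\ell_i}}{\sum_k e^{\ell_k}},\qquad v=\sum_i w_i\mu_i .$$

The student and teacher scores are $v-x$ and $-x$. With $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ and $x\sim\mathcal N(0,I_d)$, the loss and the iteration are

$$\mathcal L(\boldsymbol\mu)=\mathbb E\|v\|^2,\qquad \boldsymbol\mu^{(\tau+1)}=\boldsymbol\mu^{(\tau)}-\eta\nabla\mathcal L(\boldsymbol\mu^{(\tau)}).$$

We write $\mathcal L_\tau=\mathcal L(\boldsymbol\mu^{(\tau)})$. Norms of vectors are Euclidean, and norms of matrices are operator norms. Throughout,

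$$M_0\ge10^9\max\{n,\sqrt d\},\qquad \delta=\frac{20\sqrt{\log M_0}}{M_0}.$$

Routine numerical comparisons that follow from this lower bound on $M_0$ are made without comment.

## 2 Warm Up: The Loss Is Almost Quadratic

If $\mu_1$ takes nearly all the weight, the loss should be close to $\|\mu_1\|^2$. Define the remainder $R$ by

$$\mathcal L=\|\mu_1\|^2+R .$$

For $g>0$, call $\mu_j$ *$g$-separated* if

$$\|\mu_j\|^2-\|\mu_1\|^2\ \ge\ g\max\{g,\|\mu_j-\mu_1\|\}. \tag{1}$$

This holds in particular when $\|\mu_j\|-\|\mu_1\|\ge g$.

**Lemma 1.** *Suppose that each $\mu_j$ with $j\ge2$ is $g_j$-separated and has norm at least $M_0/3$. Let $\varepsilon_j=\|\mu_j\|^5e^{-g_j^2/8}$. Then, for $j\ge2$,*

$$\mathbb Ew_j\le e^{-g_j^2/8},\qquad \|\nabla_{\mu_j}\mathcal L\|\le\varepsilon_j .$$

*Moreover, $|R|$, $\|\nabla R\|$ and $\|\nabla^2R\|$ are all at most $\sum_{j\ge2}\varepsilon_j$.*

This one estimate serves both stages of training. It is proved in Appendix B.

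**Proof Sketch.** Stein's identity writes $R$ as the expectation of $w_2,\dots,w_n$ times polynomials. Differentiating a weight multiplies it by a factor of polynomial size, and a Chernoff bound controls the result.

## 3 Convergence from a Distant Initialization

### 3.1 One Mean Converges and the Others Escape

We use the initialization conditions of Zhang et al., relabeled so that the nearest mean is $\mu_1$. For some $\bar\mu$ with $\|\bar\mu\|=M_0$:

- **(I1)** $\|\mu_j^{(0)}-\bar\mu\|\le M_0^{1/3}$ for all $j$;
- **(I2)** $\|\mu_j^{(0)}\|\ge\|\mu_1^{(0)}\|+M_0^{-1/3}$ for all $j\ge2$.

**Theorem 2** (cf. Zhang et al., Theorem 3.5). *Assume (I1), (I2) and $0<\eta\le1-\delta$. Then $\mu_1^{(\tau)}\to\mu^*$, and $\|\mu_j^{(\tau)}\|\to\infty$ for all $j\ge2$. Moreover,*

$$\mathcal L_\tau\le\frac1{\eta(\tau-T)}\quad\text{for all }\tau>T,\qquad\text{where } T=\left\lceil\frac{2\log M_0}{\eta(1-\eta)}\right\rceil\le\frac{M_0^2}{\eta}.$$

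**Corollary 3.** *Let the initial means be independent samples from $\mathcal N(\bar\mu,I_d)$, with $\|\bar\mu\|=M_0$ and $3d\le M_0^{2/3}$. With probability at least $1-n^2M_0^{-1/3}$, (I1) and (I2) hold after relabeling, so Theorem 2 applies.*

Zhang et al. state this corollary without the condition $3d\le M_0^{2/3}$. Their derivation also needs a condition of this kind, since it goes through (I1) and $\|\mu_j^{(0)}-\bar\mu\|$ concentrates near $\sqrt d$. We do not claim the corollary for larger $d$. Theorems 2 and 4 do not need the condition.

**Theorem 4** (cf. Zhang et al., Theorem 3.7). *Under the assumptions of Theorem 2, $\tau^{1+\epsilon}\mathcal L_\tau\to\infty$ for every $\epsilon>0$.*

Complete proofs are in Appendix C.

**Proof Sketch.** Write

$$m=\|\mu_1\|,\qquad M=\min_{j\ge2}\|\mu_j\|,\qquad \Omega=\{\boldsymbol\mu:\ m\le1/M_0,\ M\ge M_0/3\},$$

and let $m_\tau,M_\tau$ be the values at iteration $\tau$.

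**Stage 1.** Gradient descent on $\|\mu_1\|^2$ moves $\mu_1$ along a segment and leaves the other means fixed. Condition (1) is convex in $\mu_1$, so we only need to check it at the two ends of the segment. Lemma 1 then keeps the true iterates close to this idealized path.

**Lemma 5.** *Under the assumptions of Theorem 2, $m_T\le1/M_0$ and $M_T\ge0.9M_0$.*

**Stage 2.** We need two facts about the landscape on $\Omega$. The first says that a small loss forces $M$ to be large.

**Lemma 6.** *On $\Omega$, $\ \mathcal L\ge\frac M{50}e^{-(M+m)^2/8}\ge e^{-M^2/7}$.*

**Lemma 7.** *On $\Omega$, $\ \|\nabla\mathcal L\|^2\ge M_0\mathcal L^2$.*

Lemma 7 is the main step. It comes from an exact formula for the derivative along a dilation:

$$\langle\boldsymbol\mu,\nabla\mathcal L\rangle=\mathbb E\big[(d+2-\|x\|^2)\|v\|^2\big]+4\,\mathbb E\sum_i w_i\log w_i\,\langle\mu_i-v,v\rangle. \tag{2}$$

When $\mu_1$ is negligible, the loss is carried by samples with $\|x\|\gtrsim M$. The first term is then at most a negative constant times $M^2\mathcal L$, while the second is $O(nM\mathcal L)$. When $\mu_1$ is not negligible, its own gradient is large enough. The descent lemma now gives $\mathcal L_{\tau+1}\le\mathcal L_\tau-\eta\mathcal L_\tau^2$. The escape of the far means follows from $\mathcal L_\tau\to0$ and Lemma 6.

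### 3.2 Step Sizes Very Close to 1 Can Fail

The gradient in $\mu_1$ is close to $2\mu_1$. The first-stage argument in Appendix D.3 of Zhang et al. drops the factor $2$, so its range $\eta<1$ corresponds to $\eta<1/2$ for the stated iteration. When $\eta$ is close to $1$, the first step reflects $\mu_1$ through the origin and can destroy the separation.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $n=3$, $d=1$, $M_0\ge1/c$ and $1-c/M_0\le\eta<1$. Then some initialization satisfying (I1) and (I2) gives $\mu_1^{(\tau)}=\mu_2^{(\tau)}$ for all $\tau\ge2$.*

For this initialization, $\mu_1$ cannot converge while $\mu_2$ diverges. So Theorem 2 does not extend to all $\eta<1$. The proof is in Appendix C.6, and no other result depends on it.

## 4 Conclusion

From a distant initialization, the loss is a quadratic in one mean plus an exponentially small remainder. Once that mean has reached the teacher, dilating the configuration reduces the loss at a rate at least proportional to its value. These two facts account for both the $1/\tau$ rate and the escape of the redundant means. We leave open the narrow window $c/M_0<1-\eta<\delta$, and Gaussian initialization with $3d>M_0^{2/3}$.

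## References

- R. D. Gordon. Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Annals of Mathematical Statistics*, 12, 1941.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 2005.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020. arXiv:1906.05890.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020. arXiv:2005.06392.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3, 1963.
- K. Shah, S. Chen and A. Klivans. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.
- C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.
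- A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
- J. Wang, V. Charisopoulos and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
- W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.
- Y. Zhang, W. Xu, M. Zhou, M. Fazel and S. S. Du. Convergence dynamics of over-parameterized score matching for a single Gaussian. *ICLR*, 2026. arXiv:2511.22069.

## A Additional Preliminaries

We use the following standard facts about $x\sim\mathcal N(0,I_d)$.

- **Stein's identity** (Stein, 1981). $\mathbb E\langle x,F(x)\rangle=\mathbb E\operatorname{div}F(x)$ for a smooth vector field $F$ that has polynomial growth together with its first derivatives.
- **Shift formula.** $\mathbb E[e^{\langle a,x\rangle}f(x)]=e^{\|a\|^2/2}\,\mathbb Ef(x+a)$ for $f\ge0$.
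- **Tails.** Markov's inequality for $e^{\|x\|^2/4}$ gives $\Pr(\|x\|>r)\le2^{d/2}e^{-r^2/4}$. Also $\Pr(x_1\ge h)\ge\frac{h}{1+h^2}\frac{e^{-h^2/2}}{\sqrt{2\pi}}$ for $h>0$ (Gordon, 1941), which is at least $e^{-h^2/2}/(3h)$ for $h\ge3$.

The entropy $-\sum_iw_i\log w_i$ is at most $\log n$. Hence, for every $j$,

$$\sum_iw_i\ell_i=\log\sum_ke^{\ell_k}+\sum_iw_i\log w_i\ \ge\ \ell_j-\log n. \tag{3}$$

The functions we differentiate below, and their derivatives, grow polynomially in $x$, locally uniformly in $\boldsymbol\mu$. We may therefore differentiate under the expectation.

## B Proof of Lemma 1

Since $\nabla_xw_i=w_i(\mu_i-v)$, we have $\operatorname{div}v=\sum_iw_i\|\mu_i\|^2-\|v\|^2$. Let $q_i=\|\mu_i\|^2-\langle x,\mu_i\rangle$. Stein's identity and $\mathbb Eq_1=\|\mu_1\|^2$ give

$$\mathcal L=\mathbb E\sum_iw_iq_i,\qquad R=\sum_{j\ge2}\mathbb E[w_j(q_j-q_1)]. \tag{4}$$

Fix $j\ge2$ and put $P=\|x\|+\|\mu_j\|+n$.

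**Size of the weight.** Let $\theta=g_j^2/\big(2(\|\mu_j\|^2-\|\mu_1\|^2)\big)$ and $a=\theta(\mu_j-\mu_1)$. By (1), $\theta\le1/2$ and $\|a\|\le g_j/2\le\|\mu_j\|$. Thus

$$w_j\le\min\{1,e^{\ell_j-\ell_1}\}\le e^{\theta(\ell_j-\ell_1)}=e^{\langle a,x\rangle-g_j^2/4}.$$

The shift formula gives $\mathbb Ew_j\le e^{-g_j^2/8}$. Since $(\mathbb E\|x\|^4)^{1/4}\le2\sqrt d$, it also gives

$$\mathbb E[w_jP^4]\le e^{-g_j^2/8}\,\mathbb E(\|x\|+2\|\mu_j\|+n)^4\le(3\|\mu_j\|)^4e^{-g_j^2/8}\le\varepsilon_j/30. \tag{5}$$

**Derivatives.** Let primes denote derivatives in $\boldsymbol\mu$ along a unit vector $(\xi_1,\dots,\xi_n)$. Then $\ell_i'=\langle x-\mu_i,\xi_i\rangle$ and $\ell_i''\in[-1,0]$. Because $\|x-\mu_i\|^2=\|x\|^2-2\ell_i$, inequality (3) says that

$$\sum_iw_i\|x-\mu_i\|^2\le\|x-\mu_j\|^2+2\log n\le P^2. \tag{6}$$

Writing $\operatorname{Var}_w$ for the variance over $i$ with weights $w_i$, we obtain

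$$|(\log w_j)'|=\Big|\ell_j'-\sum_iw_i\ell_i'\Big|\le2P,\qquad |(\log w_j)''|=\Big|\ell_j''-\sum_iw_i\ell_i''-\operatorname{Var}_w(\ell')\Big|\le1+P^2 .$$

So $|w_j'|\le2Pw_j$ and $|w_j''|\le6P^2w_j$. As $\|\mu_1\|\le\|\mu_j\|$, the polynomial $Q=q_j-q_1$ satisfies $|Q|\le2P^2$, $|Q'|\le4P$ and $|Q''|\le2$. Hence $w_jQ$ and its first two derivatives are at most $30P^4w_j$ in absolute value. By (4) and (5), this proves the three bounds on $R$.

Finally, suppose that only $\xi_j$ is nonzero. Then $v'=w_j\big(\xi_j+\ell_j'(\mu_j-v)\big)$. By (6) and Jensen's inequality, $\|x-v\|\le P$, so $\|v\|$ and $\|\mu_j-v\|$ are at most $2P$. Therefore

$$|(\|v\|^2)'|\le4P(1+2P^2)w_j\le30P^4w_j,$$

and (5) gives $\|\nabla_{\mu_j}\mathcal L\|\le\varepsilon_j$. ∎

## C Proofs for Section 3

On $\Omega$, Lemma 1 with $g_j=\|\mu_j\|-1$ gives, for $j\ge2$,

$$\|\nabla_{\mu_j}\mathcal L\|\le\|\mu_j\|^5e^{-(\|\mu_j\|-1)^2/8}\le\tfrac1ne^{-\|\mu_j\|^2/9},\qquad |R|,\ \|\nabla R\|,\ \|\nabla^2R\|\le e^{-M^2/9}. \tag{7}$$

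We also use, for $0<\eta\le1-\delta$,

$$|1-2\eta|\le1-2\eta(1-\eta)\le1-2\eta\delta. \tag{8}$$

### C.1 Proof of Lemma 5

All initial norms lie in $[0.99M_0,1.01M_0]$. Let $g=10\sqrt{\log M_0}$, so that $\delta M_0=2g$ and $4g\le M_0^{1/3}$. Consider the segment

$$\boldsymbol\nu(s)=(s\mu_1^{(0)},\mu_2^{(0)},\dots,\mu_n^{(0)}),\qquad -1+2\delta\le s\le1 .$$

On it, every $\mu_j$ with $j\ge2$ is $2g$-separated:

- At $s=1$, the left side of (1) is at least $M_0^{2/3}$ by (I2). The right side is at most $4gM_0^{1/3}$ by (I1).
- At $s=-1+2\delta$, the gap between the norms is at least $2\delta\|\mu_1^{(0)}\|\ge2g$.
- In between, the left side is concave in $s$ and the right side is convex.

Moving $\boldsymbol\mu$ by at most $M_0^{-2}$ changes both $\|\mu_j\|^2-\|\mu_1\|^2$ and $\|\mu_j-\mu_1\|$ by less than $1$, which leaves $\mu_j$ $g$-separated. By Lemma 1,

$$\|\nabla R\|\le n(2M_0)^5M_0^{-12.5}\le M_0^{-6}\quad\text{within distance $M_0^{-2}$ of the segment.} \tag{9}$$

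A gradient step multiplies $\mu_1$ by $1-2\eta$ and adds the error $-\eta\nabla R(\boldsymbol\mu^{(\tau)})$. The numbers $(1-2\eta)^\tau$ lie in $[-1+2\delta,1]$, and $\eta T\le2\delta^{-1}\log M_0+1\le M_0^2$. So (9) and induction give

$$\big\|\boldsymbol\mu^{(\tau)}-\boldsymbol\nu\big((1-2\eta)^\tau\big)\big\|\le\eta\tau M_0^{-6}\le M_0^{-4}\qquad(\tau\le T).$$

By (8), $|1-2\eta|^T\le e^{-2\eta(1-\eta)T}\le M_0^{-4}$. Both claims follow. ∎

### C.2 Proof of Lemma 6

Say $\|\mu_2\|=M$, and let $h=(M+m)/2$. The half-space $\{\ell_2\ge\ell_1\}$ lies at distance $\frac{M^2-m^2}{2\|\mu_2-\mu_1\|}\le h$ from the origin. So the event $\{\ell_2\ge\ell_1,\ \|x\|\le M\}$ has probability at least

$$\frac{e^{-h^2/2}}{3h}-2^{d/2}e^{-M^2/4}\ge\frac{e^{-h^2/2}}{2M}.$$

On this event, $w_1\le1/2$ and $\ell_1\ge-M$. By (3),

$$M\|v\|\ge\langle x,v\rangle=\sum_iw_i\ell_i+\frac12\sum_iw_i\|\mu_i\|^2\ge-M-\log n+\frac{M^2}4\ge\frac{M^2}5 .$$

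Hence $\mathcal L\ge(M/5)^2e^{-h^2/2}/(2M)$, as claimed. ∎

### C.3 Proof of Lemma 7

**The dilation identity.** Let $D=x\cdot\nabla_x+\boldsymbol\mu\cdot\nabla_{\boldsymbol\mu}$. Each $\ell_i$ is homogeneous of degree two in $(x,\boldsymbol\mu)$. So $D\ell_i=2\ell_i$ and $Dw_i=2w_i(\ell_i-\sum_kw_k\ell_k)$. Therefore

$$Dv=v+2\sum_iw_i\ell_i(\mu_i-v)=v+2\sum_iw_i\log w_i\,(\mu_i-v).$$

The last step uses that $\ell_i-\log w_i$ does not depend on $i$ and that $\sum_iw_i(\mu_i-v)=0$. Now take expectations in $D\|v\|^2=2\langle Dv,v\rangle$. Stein's identity for $F=\|v\|^2x$ gives

$$\mathbb E[x\cdot\nabla_x\|v\|^2]=\mathbb E[(\|x\|^2-d)\|v\|^2],$$

and (2) follows.

**Case 1: $m\ge e^{-M^2/10}$.** By (7), $|R|$ and $\|\nabla R\|$ are at most $m/M_0$. So $\|\nabla\mathcal L\|\ge m$ and $\mathcal L\le m^2+m/M_0\le2m/M_0$. This gives $\|\nabla\mathcal L\|\ge M_0\mathcal L/2$, which suffices.

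**Case 2: $m<e^{-M^2/10}$.** Now $mM\le1$, so Lemma 6 gives

$$\mathcal L\ge e^{-(M-m)^2/8}\ge e^{-M^2/8}. \tag{10}$$

Consider the first term of (2). If $\|x\|\le M/4$, then $\ell_1\ge-1$, and $\ell_j\le-\|\mu_j\|^2/4$ for $j\ge2$. For such $x$,

$$\|v\|^2\le\big(m+nMe^{1-M^2/4}\big)^2\le4e^{-M^2/5}\le\mathcal L/2 .$$

At least half of the loss therefore comes from $\|x\|>M/4$, and $\mathbb E[\|x\|^2\|v\|^2]\ge M^2\mathcal L/32$.

For the second term, note that $\|\mu_i\|^2\,\mathbb Ew_i\le M^2\mathcal L$ for every $i$. For $i=1$ this holds because $m^2\le\mathcal L$. For $i\ge2$, use Lemma 1 with $g_i=\|\mu_i\|-m$, the fact that $r^2e^{-(r-m)^2/8}$ decreases on $r\ge M$, and (10). Since $|w\log w|\le\sqrt w$ on $(0,1]$, the entropy bound and Cauchy–Schwarz give

$$\mathbb E\sum_iw_i\log w_i\,\langle\mu_i-v,v\rangle\le\sum_i\|\mu_i\|\,\mathbb E\big[\sqrt{w_i}\,\|v\|\big]+\mathcal L\log n\le(nM+\log n)\mathcal L .$$

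Substituting both estimates into (2),

$$\langle\boldsymbol\mu,\nabla\mathcal L\rangle\le\Big(d+2+4nM+4\log n-\frac{M^2}{32}\Big)\mathcal L\le-\frac{M^2}{40}\mathcal L .$$

By (7) and (10), the means of norm greater than $2M$ contribute at most $2Me^{-4M^2/9}\le\mathcal L$ to the left side in absolute value. The other means contribute at most $2M\sqrt n\,\|\nabla\mathcal L\|$. Hence

$$\|\nabla\mathcal L\|\ge\frac{M\mathcal L}{100\sqrt n}\ge\sqrt{M_0}\,\mathcal L. \qquad ∎$$

### C.4 Proofs of Theorems 2 and 4

**Proof of Theorem 2.** The bound $T\le M_0^2/\eta$ was shown in C.1. We prove by induction on $\tau\ge T$ that

$$m_\tau\le1/M_0,\qquad 1/\mathcal L_\tau\ge\eta(\tau-T),\qquad M_\tau\ge M_0/2 .$$

The loss is positive on $\Omega$ by Lemma 6, and Lemma 5 is the base case. Assume the three claims up to time $\tau$.

By (7) and (8),

$$m_{\tau+1}\le(1-2\eta\delta)/M_0+\eta e^{-M_\tau^2/9}\le1/M_0 .$$

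Every other mean moves by less than $1$. So the segment from $\boldsymbol\mu^{(\tau)}$ to $\boldsymbol\mu^{(\tau+1)}$ lies in $\Omega$, where $\|\nabla^2\mathcal L\|\le2+\delta$ by (7). Taylor's theorem, $\eta\le1-\delta$ and Lemma 7 give

$$\mathcal L_\tau-\mathcal L_{\tau+1}\ge\eta\Big(1-\frac{\eta(2+\delta)}2\Big)\|\nabla\mathcal L(\boldsymbol\mu^{(\tau)})\|^2\ge\frac{\eta\delta M_0}2\mathcal L_\tau^2\ge\eta\mathcal L_\tau^2 .$$

Dividing by $\mathcal L_\tau\mathcal L_{\tau+1}$ yields $1/\mathcal L_{\tau+1}\ge1/\mathcal L_\tau+\eta$.

For the third claim, suppose that $M_{\tau+1}<M_0/2$. We have $M_T\ge0.9M_0$. By (7), a step taken while $M\ge0.8M_0$ changes $M$ by at most $\eta e^{-M_0^2/15}$. So $\eta(\tau+1-T)\ge e^{M_0^2/15}$. Lemma 6 and the second claim then give

$$e^{-M_{\tau+1}^2/7}\le\mathcal L_{\tau+1}\le e^{-M_0^2/15},$$

which contradicts $M_{\tau+1}<M_0/2$. This completes the induction and proves the rate.

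Since $\mathcal L_\tau\to0$, Lemma 6 forces $M_\tau\to\infty$. Then (7) gives $m_\tau^2\le\mathcal L_\tau+e^{-M_\tau^2/9}\to0$. ∎

**Proof of Theorem 4.** Let $r_\tau=\|\mu_2^{(\tau)}\|$, which tends to infinity, and let $G(r)=\exp\frac{(r+1)^2}{8(1+\epsilon)}$. By (7) and the mean value theorem, for $\tau\ge T$,

$$|G(r_{\tau+1})-G(r_\tau)|\le G'(r_\tau+1)\,r_\tau^5e^{-(r_\tau-1)^2/8}\longrightarrow0 .$$

So $G(r_\tau)=o(\tau)$. By Lemma 6 and $M_\tau\le r_\tau$,

$$\mathcal L_\tau\ge e^{-(r_\tau+1)^2/8}=G(r_\tau)^{-(1+\epsilon)}.$$

Hence $\tau^{1+\epsilon}\mathcal L_\tau\to\infty$. ∎

### C.5 Proof of Corollary 3

Each mean violates (I1) with probability at most $2^{d/2}e^{-M_0^{2/3}/4}\le M_0^{-1/3}$.

For $i\ne j$, condition on $\mu_i^{(0)}$ and on the component of $\mu_j^{(0)}$ orthogonal to $\bar\mu$. Inside the ball of (I1), $\|\mu_j^{(0)}\|$ increases in the remaining coordinate with slope at least $0.9$. That coordinate has density at most $1/\sqrt{2\pi}$. So the probability that (I1) holds and the two norms are within $M_0^{-1/3}$ of each other is at most $2M_0^{-1/3}/(0.9\sqrt{2\pi})\le M_0^{-1/3}$.

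A union bound over these $n+\binom n2\le n^2$ events finishes the proof. ∎

### C.6 Proof of Theorem 8

For $u\in[0,2]$, initialize at $(M_0-M_0^{-1/3},\ M_0,\ M_0+u/M_0)$. Conditions (I1) and (I2) hold with $\bar\mu=M_0$. Let $p=1/(1+e^{-u})$. We claim that, for fixed $u$ and along any sequence with $M_0\to\infty$ and $M_0(1-\eta)\to0$,

$$\big(\mu_2^{(2)}-\mu_1^{(2)}\big)/M_0\longrightarrow(1-p)(1-up). \tag{11}$$

The limit is positive at $u=0$ and negative at $u=2$. If $c$ is small enough, the left side therefore has these signs for all $M_0$ and $\eta$ allowed by the theorem. By continuity it vanishes at some $u$. Equal means have equal gradients, so they stay equal. It remains to prove (11).

Estimate (9), which does not involve $\eta$, holds at the initialization. After one step, therefore,

$$\mu_1=-M_0+o(1),\qquad \mu_2=M_0+o(1),\qquad \mu_3-\mu_2=(u+o(1))/M_0 .$$

We evaluate the gradient at this point. Differentiating (4) gives

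$$\partial_{\mu_i}\mathcal L=\mathbb E[w_i(2\mu_i-x)]+\sum_{k\ne i}\mathbb E\big[w_iw_k(q_i-q_k)(x-\mu_i)\big].$$

Consider a term that pairs index $1$ with an index $k\in\{2,3\}$. Put $\lambda=\mu_k-\mu_1\to\infty$ and $b=(\mu_1+\mu_k)/2\to0$. Then $w_1w_k\le e^{-\lambda|x-b|}$ and $q_k-q_1=\lambda(2b-x)$. The Gaussian density times $|x-\mu_i|$ is $O(M_0)$ uniformly in $x$. So the term has absolute value at most

$$O(M_0)\int_{\mathbb R}\lambda e^{-\lambda|y|}(|b|+|y|)\,dy=O(M_0)\,(|b|+1/\lambda)=o(M_0).$$

For the remaining terms, $(w_1,w_2,w_3)$ tends to $(1,0,0)$ when $x<0$ and to $(0,p,1-p)$ when $x>0$. Also $q_2-q_3\to-2u$. After division by $M_0$, the integrands are $O(1+x^2)$. Dominated convergence gives

$$\partial_{\mu_1}\mathcal L/M_0\to-1,\qquad \partial_{\mu_2}\mathcal L/M_0\to p+up(1-p).$$

Since $\eta\to1$, we get $\mu_1^{(2)}/M_0\to0$ and $\mu_2^{(2)}/M_0\to(1-p)(1-up)$. This is (11). ∎
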